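\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{o_{\dP}}
\newcommand{\Op}{O_{\dP}}

\begin{document}

\title[Stationarity tests with uniform size]{The power envelope of stationarity tests with uniform size over Gaussian autoregressions}
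\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The usual stationarity tests overreject when the process is stationary but persistent. We determine the power that remains when the size must hold, with $T$ observations, over all stationary Gaussian AR$(p)$ processes. Tests are required to be invariant to a polynomial trend and an alternating constant. The alternative is that of Leybourne and McCabe: a random walk with root $1$ or $-1$ and signal-to-noise ratio $q$ is added to the noise of an autoregression whose roots stay away from the unit circle. For Gaussian noises and $1\le p\le T/(\log T)^{12}$, we obtain the asymptotic power envelope uniformly in $q$. It is the minimum of the classical envelope for known coefficients and of an explicit Gaussian curve. Uniform size thus costs no local power, but it makes strong random walks undetectable. If moreover $p/\log T\to\infty$, the envelope rises to one at the scale $q\asymp1/T$ and falls back to the level at $q\sim\log(T/p)/(2p)$. Under the assumptions of the envelope theorem, a single test, defined by a convex feasibility problem, is consistent whenever any test with uniform size is. It uses neither the coefficients nor the sign of the root, and its size bound holds for arbitrary autoregressive roots.
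\end{abstract}

\maketitle

\noindent\textbf{Notations.} Throughout, $L$ is the lag operator, $\ell=\log T$, $\cN$ is the standard normal distribution function, and $z_\alpha=\cN^{-1}(1-\alpha)$ for a fixed level $0<\alpha<1$. The symbol $\oint$ is the mean over the unit circle, $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the associated norms, and $f_j$ is the $j$th Fourier coefficient of a function $f$. For a sequence $x$ of real numbers or vectors, we put
\[
\wt x(z)=\sum_{t=1}^Tx_tz^t,\qquad I_x=\frac{|\wt x|^2}{T},\qquad \gamma_j(x)=\oint I_x\,z^j=\frac1T\sum_{t=|j|+1}^T\langle x_t,x_{t-|j|}\rangle .
\]

\section{A power envelope under uniform size}
\label{SecMain}

We observe $X_{1-p},\dots,X_T$, where $p\ge1$ may depend on $T$, from the process defined on $\dZ$ by
\begin{equation}
\label{Model}
\Theta(L)X_t=d_t+S_t+\veps_t,\qquad S_t=\rho S_{t-1}+\eta_t,\qquad S_0=0 .
\end{equation}
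The real polynomial $\Theta$ has degree at most $p$ and $\Theta(0)=1$. It is causal, meaning that it has no zero in the closed unit disc, and $X$ is the causal solution. The root $\rho$ is $1$ or $-1$. The trend $d$ belongs to the space $\cD$ spanned by $1,t,\dots,t^r$ and $(-1)^t$, for a fixed $r\ge0$. The alternating term stands for the unknown starting value of the walk when $\rho=-1$, as the intercept does when $\rho=1$. The noises $(\veps_t)$ and $(\eta_t)$ are independent centered i.i.d.\ sequences with standard deviations $\sigma_\veps>0$ and $\sigma_\eta=q\,\sigma_\veps$. We want to test
\[
\cH_0:\ q=0\qquad\text{against}\qquad\cH_1:\ q>0 .
\]

This is the problem of Leybourne and McCabe \cite{LM94}. Their procedure, the \emph{LMC test}, estimates $\Theta$ and applies the statistic of \cite{NM83,NT88} to the residuals. The \emph{KPSS test} \cite{KPSS} uses the same statistic with a nonparametric variance. Pro\"ia \cite{Proia} extends the LMC test to trends of any order and explains why both tests miss the root $\rho=-1$. That study leaves three obstacles. The LMC test loses its size when the process is stationary but strongly correlated, the order has to be known, and the sign of the root has to be chosen before $\Theta$ can be estimated. The first is the most serious, because persistent series are the ones to which these tests are applied. It is documented in \cite{CK01} and analyzed in \cite{Mul05}, and corrections that reduce it are proposed in \cite{LS03,HLM07,Kur09,KT10}.

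Two facts are known about the best possible power. If the size is only required in the limit for each fixed $\Theta$, the local power envelope is the same as for known $\Theta$, see \cite{SL93,Jan04}. If it is required over stationary processes of unrestricted order, no invariant test has power above its level. This is the near observational equivalence of \cite{Coc91,Blo92,Fau96}, and \cite{Mul08} gives a related impossibility theorem. We know of no optimality result between these two extremes. Here we give the envelope when the size must hold over the whole AR$(p)$ family, for $p$ ranging from $1$ to almost $T$. We then build a test that removes the three obstacles, as far as the envelope permits.

\begin{defi}
A possibly randomized test is \emph{honest} if it is unchanged when an element of $\cD$ is added to $X$, and if its rejection probability is at most $\alpha$ under $\cH_0$ with Gaussian noise, for every causal $\Theta$ of degree at most $p$ and every $\sigma_\veps$. We denote by $\Pi_T=\Pi_T(\Theta,\rho,q)$ the supremum of the powers of the honest tests at the alternative \eqref{Model} with Gaussian noises.
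\end{defi}

Given an alternative, define $a\in(0,1)$ by $(1-a)^2=q^2a$, and put $\beta=\rho a$. Then $\eta_t+(1-\rho L)\veps_t$ has the autocorrelations of a moving average with polynomial $1-\beta z$. Our results are expressed through
\begin{equation}
\label{DefJ}
G(z)=\frac{z^p\,\Theta(1/z)}{\Theta(z)}\qquad\text{and}\qquad J_T=T(1-a^2)\,\frac{G(\beta)^2}{1-G(\beta)^2}.
\end{equation}
The function $G$ is a Blaschke product of degree $p$, so that $|G(\beta)|<1$. We fix $\varrho>1$ and $A\ge1$, and we let $\cC$ be the set of polynomials $\Theta$ as above such that
\begin{equation}
\label{Class}
1/A\le|\Theta(z)|\le A\qquad\text{for }|z|\le\varrho .
\end{equation}
Any fixed causal polynomial belongs to such a class. Condition \eqref{Class} is only imposed on the alternative, and never on the null. Finally, put $r(1)=r$ and $r(-1)=0$. Let $\pi_r(c)$ be the classical limiting envelope for known $\Theta$ and $q=c/T$, which is recalled in Section~\ref{SecProc}.

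\begin{thm}
\label{ThmEnv}
Assume that the noises are Gaussian and that
\begin{equation}
\label{CondP}
1\le p\le T/(\log T)^{12}.
\end{equation}
Then, as $T\to\infty$, uniformly in $q>0$, $\rho=\pm1$ and $\Theta\in\cC$,
\[
\Pi_T=\min\Big\{\pi_{r(\rho)}(Tq),\ \cN\big(\sqrt{J_T}-z_\alpha\big)\Big\}+o(1).
\]
In particular, a consistent honest test exists against a sequence of such alternatives if and only if $Tq\to\infty$ and $J_T\to\infty$.
\end{thm}

The first term comes from the stationary process obtained by deleting the walk. The second one comes from the best AR$(p)$ approximation of the alternative, whose relative excess prediction error is $J_T/T$. Such prediction errors are classical, and the upper bound is the easier half of the theorem. The main point is that the rest of the null costs nothing more, although it has up to $T/(\log T)^{12}$ free coefficients and roots arbitrarily close to the circle. The next bound needs neither \eqref{Class} nor \eqref{CondP}.

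\begin{prop}
\label{PropFinite}
Assume that the noises are Gaussian. For all $T,p\ge1$ and every alternative,
\[
\Pi_T\le\alpha+\tfrac12\sqrt{J_T}.
\]
If $J_T\le J$, then $\Pi_T\le1-\epsilon$ for some $\epsilon>0$ depending only on $\alpha$ and $J$. Moreover, $J_T\le T/(p-k)$ when $\Theta$ has degree $k<p$.
\end{prop}

\begin{cor}
\label{CorWindow}
Assume that the noises are Gaussian and that $\Theta$ is a fixed causal polynomial.
\begin{enumerate}
\item[(a)] Suppose that \eqref{CondP} holds and that $p/\log T\to\infty$. Fix $0<\epsilon<1$ and put $q^*=\log(T/p)/(2p)$. Then $\Pi_T\to1$ if $Tq\to\infty$ and $q\le(1-\epsilon)q^*$, whereas $\Pi_T\to\alpha$ if $Tq\to0$ or $q\ge(1+\epsilon)q^*$.
\item[(b)] If $q$ and $\rho$ are fixed and $\Theta(1/\beta)\neq0$, then $\Pi_T\to1$ if and only if $Ta^{2p}\to\infty$.
\item[(c)] If $\liminf p/T>0$, then $\limsup_T\sup_{q,\rho}\Pi_T<1$.
\end{enumerate}
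\end{cor}

\begin{proof}
See Section \ref{SecProof} for these three statements.
\end{proof}

\begin{rem}
The envelope is not monotone in $q$. A weak walk produces a spectral peak that is too narrow for an autoregression of order $p$, while a strong walk is easily imitated. If $\Theta(1/\beta)=0$, then $X$ is itself an AR$(p)$ process with a unit root. In that case $J_T=0$, and we recover the classical impossibility.
\end{rem}

\begin{rem}
The exponent in \eqref{CondP} is not optimized. By Corollary \ref{CorWindow}(c), the condition cannot be weakened beyond $p=o(T)$ if the classical envelope is to be kept. We do not treat the remaining logarithmic range. For alternatives whose autoregressive roots approach the circle, we only have Proposition \ref{PropFinite}.
\end{rem}

Table \ref{Tab} evaluates the formulas for $T=300$, $\Theta=1$ and $q=1$, which is the configuration of the paths displayed in \cite{Proia}.

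\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$p$ & 1 & 2 & 3 & 4 & 5\\
\hline
$J_T$ & 43.8 & 5.57 & 0.798 & 0.116 & 0.017\\
$\cN(\sqrt{J_T}-z_\alpha)$ & 1.00 & 0.76 & 0.23 & 0.10 & 0.06\\
$\min\{1,\alpha+\sqrt{J_T}/2\}$ & 1 & 1 & 0.50 & 0.22 & 0.12\\
\hline
\end{tabular}
\medskip
\caption{\small Second term of the envelope and finite-sample bound, for $\alpha=0.05$.}
\label{Tab}
\end{table}

\section{The limiting processes}
\label{SecProc}

Let $W$ be a standard Wiener process on $[0,1]$. Let $\cM_r$ be the orthogonal projection of $L^2[0,1]$ on the orthogonal complement of the polynomials of degree at most $r$.

\begin{defi}[Detrended processes]
For $0\le\tau\le1$, we put
\[
W_r=\cM_rW,\qquad V_r(\tau)=\int_0^\tau W_r(s)\dd s,\qquad B_r(\tau)=\int_0^1\cM_r\mathbb I_{[0,\tau]}\dd W .
\]
\end{defi}

The last one is the generalized Brownian bridge of \cite{Mac78}. For example, $B_0(\tau)=W(\tau)-\tau W(1)$. If $f=\cM_rf$ and $c\ge0$, then
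\[
\int_0^1f\dd(B_r+cV_r)=\int_0^1f\dd W+c\int_0^1f(s)W(s)\dd s .
\]
The two integrals on the right have covariance $\frac12(\int_0^1f)^2=0$. By polarization, $B_r+cV_r$ has the same law as if $V_r$ were built from an independent copy of $W$. Hence $\int_0^1(B_r+cV_r)^2$ is the usual limit of the LMC statistic when $\Theta$ is known, $\rho=1$ and $Tq\to c$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of the covariance operator of $W_r$, with orthonormal eigenfunctions $\varphi_j$. The $\lambda_j$ are summable, and $\varphi_j=\cM_r\varphi_j$ is continuously differentiable. By the previous observation,
\begin{equation}
\label{KL}
\int_0^1\varphi_j\dd(B_r+cV_r),\quad j\ge1,\quad\text{are independent }N(0,1+c^2\lambda_j).
\end{equation}

\begin{defi}[Classical envelope]
We denote by $\pi_r(c)$ the power of the Neyman--Pearson test of level $\alpha$ of $\bigotimes_jN(0,1)$ against $\bigotimes_jN(0,1+\mu_j)$, where $\mu_j=c^2\lambda_j$.
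\end{defi}

For $c>0$, this test rejects for large values of $\sum_j\mu_jy_j^2/(1+\mu_j)$. The two measures are equivalent, and the second one is continuous in $c$ in total variation. So $\pi_r$ is continuous, $\pi_r(0)=\alpha$ and $\pi_r(c)<1$. The first coordinate alone shows that $\pi_r(c)\to1$ as $c\to\infty$.

\section{A test adapted to arbitrary autoregressive roots}
\label{SecTest}

We do not estimate $\Theta$. We accept $\cH_0$ as soon as some filter of length $p+1$ turns the data into a sequence that looks like a white noise. Put
\[
D=p+\lceil\ell^2\rceil,\qquad\delta=\sqrt{D/T},\qquad m=1+\frac{p}{\log(T/p)} .
\]
Let $M$ be the orthogonal projection of $\dR^T$ on the orthogonal complement of $\cD$. A \emph{filter} is a polynomial $\Phi(z)=\sum_{i=0}^p\phi_iz^i$ with coefficients $\phi_i\in\dR^{p+1}$. Its \emph{residual} is $e=M(\Phi(L)X_t)_{1\le t\le T}$, where $M$ acts on each component. For $s=\pm1$, define
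\begin{gather*}
Q(e)=\Big\|\sum_{1\le|j|\le D}\gamma_j(e)z^j\Big\|_\infty,\qquad K_s(e)=\frac1{T^2}\sum_{n=1}^T\Big|\sum_{t=1}^ns^te_t\Big|^2,\\
R_s(e)=\sum_{k\in\dZ}\omega_k\,|\Gamma_{s,k}(e)|,\qquad\omega_k=\frac1{(1+|k-p|)^2}+\frac{\sqrt m}{(m+|k-p|)^2}.
\end{gather*}
Here $\Gamma_{s,k}(e)=\sqrt T\sum_js^j\gamma_j(e)$, where $j$ runs over the integers of $[1,D]$ such that $\min(k,p)<j\le\max(k,p)$. Given positive constants $k_0,k_1,k_{-1}$, the test $\psi_T$ \emph{rejects $\cH_0$ if no filter satisfies}
\begin{equation}
\label{Test}
\gamma_0(e)=1,\qquad Q(e)\le\delta\ell,\qquad K_s(e)\le k_s\quad\text{and}\quad R_s(e)\le k_0\quad\text{for }s=\pm1 .
\end{equation}
These quantities depend on $\Phi$ only through the matrix $(\langle\phi_i,\phi_j\rangle)$, which ranges over all positive semidefinite matrices of order $p+1$. The $\gamma_j$ and $K_s$ are linear in this matrix, while $Q$ and $R_s$ are convex. Thus \eqref{Test} is a convex feasibility problem, which is the only reason for allowing vector coefficients.

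The statistic $K_1$ is that of the LMC test, and $K_{-1}$ is its version at frequency $\pi$, as in \cite{CH95}. To see the purpose of $Q$ and $R_s$, take $\Theta=1$. A scalar filter that removes the unit root leaves a moving average of order $p$ with a zero at $1/\beta$. Its theoretical autocorrelations therefore satisfy $1+\sum_{j=1}^p\gamma_j(\beta^j+\beta^{-j})=0$, and they cannot all vanish. When they are large, $Q$ detects them. When they are as small as this identity allows, they concentrate near lag $p$, where $R_s$ detects them.

Rejecting only when every value of the nuisance parameter is rejected is the projection method, used in \cite{Duf90,DK96} for exact inference with first-order dynamics. Choosing a filter by convex programming in the frequency domain is in the spirit of \cite{JN09}. Projection makes the size easy to bound, and the difficulty lies in the power.

\begin{thm}
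\label{ThmTest}
Assume \eqref{CondP}, and assume that the standardized noises have fixed sub-Gaussian laws.
\begin{enumerate}
\item[(i)] Suppose that $\Theta(L)X_t=d_t+\veps_t$ for $1\le t\le T$, with $d\in\cD$, any real polynomial $\Theta$ of degree at most $p$, causal or not, and any initial values. Then $\dP(\psi_T\text{ rejects})\le\alpha_T$, where $\alpha_T$ does not depend on $\Theta$, $d$, $\sigma_\veps$ or the initial values, and
\begin{equation}
\label{Size}
\limsup_{T\to\infty}\alpha_T\le\dP\Big(\int_0^1B_r^2>k_1\Big)+\dP\Big(\int_0^1B_0^2>k_{-1}\Big)+\frac{16}{k_0}.
\end{equation}
\item[(ii)] Under alternatives with $\Theta\in\cC$, $\rho$ fixed and $Tq\to c<\infty$,
\[
\liminf_{T\to\infty}\dP(\psi_T\text{ rejects})\ge\dP\Big(\int_0^1\big(B_{r(\rho)}+cV_{r(\rho)}\big)^2>k_\rho\Big).
\]
\item[(iii)] Under alternatives with $\Theta\in\cC$, $Tq\to\infty$ and $J_T\to\infty$, the power of $\psi_T$ tends to~$1$.
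\end{enumerate}
\end{thm}

The number $\alpha_T$ is the probability that a normalized detrended white noise violates \eqref{Test}, so it can be simulated in the Gaussian case. If the right-hand side of \eqref{Size} is less than $\alpha$, then $\psi_T$ is honest for large $T$. By Theorem \ref{ThmEnv}, it is then consistent against every sequence of Gaussian alternatives in $\cC$ against which some honest test is consistent. Taking $k_0$ and $k_{-1}$ large brings its local power at $\rho=1$ as close as we wish to that of the LMC test with known $\Theta$.

\begin{rem}
If the order is unknown, take $p\to\infty$ with $p=o(\log T)$. The bound \eqref{Size} then holds uniformly over the autoregressions of each fixed order. For both signs of $\rho$, the test is consistent against every fixed alternative with $\Theta(1/\beta)\ne0$. By Proposition \ref{PropFinite}, no honest test has power above $\alpha$ against the remaining Gaussian alternatives.
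\end{rem}

\section{Proof of the results}
\label{SecProof}

The letter $C$ denotes constants that do not depend on $T$, $p$, $q$, $\Theta\in\cC$ or the filter. Our main probabilistic tool is the following, see \cite[Theorem 1.1]{RV13}.

\begin{thm}[Hanson--Wright]
\label{ThmHW}
Let $\zeta$ have independent centered coordinates with sub-Gaussian norms at most $\kappa$. There is $C$, depending only on $\kappa$, such that for every matrix $F$ and $x>0$,
\[
\dP\big(|\zeta'F\zeta-\dE\,\zeta'F\zeta|>x\big)\le2\exp\Big(-\frac1C\min\Big\{\frac{x^2}{\|F\|_{\rm HS}^2},\frac{x}{\|F\|_{\rm op}}\Big\}\Big).
\]
\end{thm}

We also use three standard facts. A trigonometric polynomial $g$ of degree $n\ge1$ satisfies $\|g\|_\infty\le(2n+1)\|g\|_1$. The maximum of $|g|$ on a regular grid of $Cn$ points is at least $\|g\|_\infty/2$. A Dirichlet kernel $\sum_{j\in I}z^j$, where $I$ is an interval of at most $3T$ integers, has $L^1$ norm at most $C\ell$.

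By invariance and rescaling, under $\cH_1$ we take $d=0$, $\sigma_\veps=\sqrt a$ and $\sigma_\eta=1-a$. On the circle, $|1-\beta z|^2=(1-a)^2+a|1-\rho z|^2$. Therefore
\begin{equation}
\label{Xi}
\xi_t=(1-\beta L)^{-1}\big(\eta_t+(1-\rho L)\veps_t\big)
\end{equation}
is an uncorrelated sequence of unit variance, i.i.d.\ in the Gaussian case, and
\begin{equation}
\label{Y}
Y_t:=(1-\rho L)X_t=\Theta(L)^{-1}(1-\beta L)\,\xi_t .
\end{equation}
We start with two identities and the finite-sample bound that follows from the first one. The product $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors.

\begin{lem}
\label{LemAlg}
Let $\Theta$ be causal. On the unit circle, put
\[
v=\frac{G(z)}{1-\beta\bar z},\qquad w=\frac{G(z)-G(\beta)}{1-\beta\bar z}.
\]
Then $\Theta w$ is a polynomial of degree at most $p$, $w=\sum_{j\ge1}v_jz^j$, $\oint v=G(\beta)$, and
\begin{equation}
\label{NormW}
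\|w\|_2^2=\frac{1-G(\beta)^2}{1-a^2},\qquad|w|\le\frac2{|1-\beta z|}.
\end{equation}
If $h=H/\Theta$, where $H$ has degree at most $p$ and real scalar or vector coefficients, then
\begin{equation}
\label{Ident}
\oint\bar h\,v=\frac{\beta^pH(1/\beta)}{\Theta(\beta)},\qquad\oint|h|^2v=\frac{\langle h(\beta),\beta^pH(1/\beta)\rangle}{\Theta(\beta)}.
\end{equation}
\end{lem}

\begin{proof}
We have $w=z(G(z)-G(\beta))/(z-\beta)$, so $\Theta w$ is a polynomial of degree at most $p$ that vanishes at $0$. The function $v-w=G(\beta)/(1-\beta\bar z)$ has no positive frequency. Since $|G|=1$ on the circle, Pythagoras' theorem and the triangle inequality give \eqref{NormW}. On the circle, $\bar hG=z^pH(1/z)/\Theta(z)$ and $|h|^2G=\langle h,\bar hG\rangle$. Both extend analytically to the closed disc, and Cauchy's formula $\oint f/(1-\beta\bar z)=f(\beta)$ gives \eqref{Ident}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{PropFinite}]
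Let $\Psi$ have degree at most $p-1$, with $\Psi(0)=1$. By \eqref{Y}, $\Psi(L)Y_t$ has variance $\|h\|_2^2$, where $h=(1-\beta z)\Psi/\Theta$. By \eqref{Ident}, the functions $h$ obtained in this way are exactly those of the form $H/\Theta$ with $\deg H\le p$, $h(0)=1$ and $\oint(\bar h-1)w=-G(\beta)$. By the Cauchy--Schwarz inequality, the variance is minimal for
\begin{equation}
\label{Hstar}
h^*=1-G(\beta)\,w/\|w\|_2^2,\qquad\sigma^2:=\|h^*\|_2^2=1+J_T/T .
\end{equation}
The minimizer $\Psi$ is the Yule--Walker polynomial of order $p-1$ of $Y$. It is causal, and the Gaussian autoregression $Y'$ with polynomial $\Psi$ and innovation variance $\sigma^2$ has the same autocovariances as $Y$ up to lag $p-1$, see \cite[Section 8.1]{BD91}.

Let $P$ and $P'$ be the laws of $Y$ and $Y'$ on $2-p\le t\le T$. The first $p-1$ coordinates have the same law. Each of the $T$ others contributes $\frac12\log(\sigma^2/\sigma_t^2)$ to the Kullback--Leibler divergence, where $\sigma_t^2\ge1$ is the conditional variance of $Y_t$ given the preceding coordinates. Hence
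\begin{equation}
\label{KLbound}
\mathrm{KL}(P\,\|\,P')\le\tfrac T2\log\sigma^2\le J_T/2 .
\end{equation}

Since $(\rho^t)\in\cD$, an honest test is a function of $((1-\rho L)X_t)_{2-p\le t\le T}$. Consider the null model with polynomial $(1-u\rho z)\Psi(z)$, $0<u<1$, and noise variance $\sigma^2$. The spectral density of $(1-\rho L)X$ is then that of $Y'$ multiplied by $|1-\rho z|^2/|1-u\rho z|^2$. This factor is at most $4$ and tends to $1$ almost everywhere as $u\to1$. So the covariance matrices converge, the laws converge to $P'$ in total variation, and every honest test has level $\alpha$ under $P'$. Pinsker's inequality gives the first claim.

In suitable linear coordinates,
\begin{equation}
\label{Diag}
P'=\bigotimes_jN(0,1),\qquad P=\bigotimes_jN(0,x_j),\qquad\sum_j(x_j-1-\log x_j)\le J_T ,
\end{equation}
by \eqref{KLbound}. If $J_T\le J$, then $x_j\ge e^{-1-J}$. A comparison of derivatives shows that $x^{-1}-1+\log x\le\max(1,x^{-1})(x-1-\log x)$. Thus $\mathrm{KL}(P'\,\|\,P)\le e^{1+J}J/2$. A test of level $\alpha$ and power $y\ge\alpha$ therefore satisfies
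\[
\alpha\log\frac\alpha y+(1-\alpha)\log\frac{1-\alpha}{1-y}\le e^{1+J}J/2,
\]
which keeps $y$ away from $1$. Finally, if $\deg\Theta=k<p$, then $|G(\beta)|\le a^{p-k}$. The last claim follows from $(1-x)x^n/(1-x^n)\le1/n$ with $x=a^2$ and $n=p-k$.
\end{proof}

From now on \eqref{CondP} holds and $T$ is large, so that $\delta\le2\ell^{-6}$. Alternatives have $\Theta\in\cC$. Let $f=F/\Theta$ with $\deg F\le p$, and let $f^\circ$ be its Taylor polynomial of degree $D$. The maximum principle gives $|f(z)|\le A^2|z|^p\|f\|_\infty$ for $1\le|z|\le\varrho$. Cauchy's estimates then give $|f_j|\le A^2\varrho^{p-j}\|f\|_\infty$ and
\begin{equation}
\label{Cauchy}
\sum_{j>D}(T+j)|f_j|\le T^{-10}\|f\|_\infty,\qquad|f'(z)|\le Cp\|f\|_\infty\quad\text{for }|z|\le1+\frac{\varrho-1}{2p}.
\end{equation}
In addition, $A^{-2}a^p\le|G(\beta)|\le A^2a^p$ if $a\ge1/\varrho$. Otherwise $|G(\beta)|\le A^2\varrho^{-p}$, again by the maximum principle. In both cases,
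\begin{equation}
\label{Gup}
|G(\beta)|\le A^2e^{-p(1-a)/C}.
\end{equation}

Given a filter $\Phi$, we define the vector $b$ and the polynomial $H$, of degree at most $p$, by
\begin{equation}
\label{Division}
(1-\beta z)\Phi(z)=(1-\rho z)H(z)+b\,\Theta(z),\qquad\text{so that}\quad H(1/\beta)=\frac{a}{1-a}\,\Theta(1/\beta)\,b .
\end{equation}
Put $h=H/\Theta$ and $\Sigma_t=\sum_{i=1}^t\rho^{t-i}\xi_i$. By \eqref{Y}, $\Phi(L)X_t-h(L)\xi_t-b\Sigma_t$ is a multiple of $\rho^t$ on $1\le t\le T$. The residual is therefore
\begin{equation}
\label{Res}
e=M\big(h(L)\xi+b\,\Sigma\big).
\end{equation}
The next lemma describes all the sequences \eqref{Res} on one event. It involves
\[
N=\|h\|_\infty+T|b|,\qquad\wh B(\tau)=\frac1{\sqrt T}\sum_{t\le T\tau}\rho^t(M\xi)_t,\qquad\wh V(\tau)=\frac1{T^{3/2}}\sum_{t\le T\tau}\rho^t(M\Sigma)_t .
\]

\begin{lem}
\label{LemApprox}
Fix $\rho$. Let $\xi$ be given by \eqref{Xi} along any sequence of alternatives, or let $\xi=\veps/\sigma_\veps$. Then $(\wh B,\wh V)$ converges weakly to $(B_{r(\rho)},V_{r(\rho)})$, and for $n\in\{D,2D\}$,
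\begin{equation}
\label{White}
\Big\|\sum_{|j|\le n}\gamma_j(\xi)z^j-1\Big\|_\infty=\op(\delta\ell).
\end{equation}
With probability tending to $1$, the following bounds hold simultaneously for all $h=H/\Theta$ with $\deg H\le p$, all $b$, and all trigonometric polynomials $g$ of degree at most $D$:
\begin{gather}
\Big|\oint\big(I_e-|h^\circ|^2I_\xi\big)g\Big|\le CN^2\delta^2\ell^3\|g\|_1,\label{Quad}\\
\sup_{0\le\tau\le1}\Big|\frac1{\sqrt T}\sum_{t\le T\tau}\rho^te_t-h(\rho)\wh B(\tau)-Tb\,\wh V(\tau)\Big|\le CN\delta\ell^{3/2},\label{Lin}\\
\|I_{M\xi}-I_\xi\|_1\le C\ell^2/T.\label{Detrend}
\end{gather}
\end{lem}

\begin{proof}
\emph{Step 1: the event.} The $\xi_t$ are orthonormal linear combinations of independent standardized sub-Gaussian variables. A linear or quadratic form in $\xi$ is thus a form in these variables with the same norms. The sub-Gaussian tail bound and Theorem \ref{ThmHW} apply to it, since they do not depend on the dimension. Write $\xi_I(z)=\sum_{t\in I}\xi_tz^t$. By union bounds and the grid argument, with probability tending to $1$,
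\begin{equation}
\label{Event}
\|\xi_I\|_\infty\le C\sqrt{|I|\,\ell}\ \text{ for all intervals }I\subset[-T,T],\qquad|\xi_t|\le T+|t|\ \text{ for all }t\in\dZ .
\end{equation}
For fixed $z$, $T\sum_{|j|\le n}\gamma_j(\xi)z^j$ is a quadratic form with mean $T$, whose matrix satisfies $\|F\|_{\rm HS}^2\le5DT$ and $\|F\|_{\rm op}\le5D$. Since $\delta\le1/\ell$, a deviation of $\epsilon T\delta\ell$ with $\epsilon\le1$ has probability at most $2e^{-\epsilon^2\ell^2/C}$. A union bound on the grid gives \eqref{White}. In Steps 3 and 4 we work on the event \eqref{Event}.

\emph{Step 2: detrending.} For $s=\pm1$, put $[x]_s=\max_{n\le T}|\sum_{t=1}^ns^tx_t|$. Let $M_1$ be the projection that removes the polynomials only, and $M_{-1}$ the one that removes $(-1)^t$ only. Take $(t/T)^k$, $0\le k\le r$, and $(-1)^t$ as a basis of $\cD$. The partial sums of $(-1)^t(t/T)^k$ are bounded. So the Gram matrix divided by $T$ is block diagonal up to $O(1/T)$, and it has an invertible limit. By Abel summation, the coordinates of $x-Mx$ in this basis are at most $C([x]_1+[x]_{-1})/T$. They differ from those of $(x-M_1x)+(x-M_{-1}x)$ by at most $C([x]_1+[x]_{-1})/T^2$. It follows that
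\begin{equation}
\label{Proj}
[Mx-M_sx]_s\le C([x]_1+[x]_{-1})/T,\qquad[M_sx]_s\le C[x]_s .
\end{equation}
Abel summation also gives $\|\wt d\,\|_1\le C\ell$ for each element $d$ of the basis.

\emph{Step 3: end effects.} Let $u=h^\circ(L)\xi$. For $0\le n\le T$, let $E_n$ be the sum of the terms of degree greater than $n$ in $h^\circ\xi_{(n-D,n]}$. Comparing the coefficients of $h_j\xi_iz^{i+j}$, we get
\begin{equation}
\label{Edge}
\sum_{t=1}^nu_tz^t=h^\circ\xi_{(0,n]}+E_0-E_n,\qquad\|E_n\|_\infty\le CN\sqrt D\,\ell^{3/2}.
\end{equation}
The bound holds because $E_n$ is the convolution of $h^\circ\xi_{(n-D,n]}$ with a Dirichlet kernel. In particular, $\|\wt u\|_\infty$ and $[u]_{\pm1}$ are at most $CN\sqrt{T\ell}$. By \eqref{Cauchy} and \eqref{Event}, $|h(L)\xi_t-u_t|\le CNT^{-10}$. Taking $z=\rho$ in \eqref{Edge}, we see that $x=h(L)\xi-h(\rho)\xi$ satisfies $[x]_\rho\le CN\sqrt D\,\ell^{3/2}$. Since also $[x]_{-\rho}\le CN\sqrt{T\ell}$, \eqref{Proj} gives \eqref{Lin}.

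Now expand $|\wt u|^2=|h^\circ\wt\xi+E_0-E_T|^2$ and integrate against $g$. The term $|E_0-E_T|^2$ contributes at most $CN^2D\ell^3\|g\|_1$. The frequencies of $E_n$ lie in $(n,n+D]$. In a cross term containing $E_n$, only the $\xi_t$ with $|t-n|\le2D$ contribute to the integral. We may therefore replace $\wt\xi$ there by a sum over at most $4D+1$ consecutive indices, and the cross terms are at most $CN^2D\ell^2\|g\|_1$. Thus
\begin{equation}
\label{QuadU}
\Big|\oint\big(I_u-|h^\circ|^2I_\xi\big)g\Big|\le CN^2\delta^2\ell^3\|g\|_1 .
\end{equation}

\emph{Step 4: the trend and the walk.} Let $y=e-u$. It is the sum of $h(L)\xi-u$, of $b\Sigma$, and of an element of $\cD$ whose coordinates are at most $CN\sqrt{\ell/T}$ by Step 2. We have $|\Sigma_t|\le C\sqrt{T\ell}$ and $(1-\rho z)\wt\Sigma=\wt\xi-\rho\Sigma_Tz^{T+1}$. Hence $|\wt\Sigma|\le C\sqrt{T\ell}\,\min(T,|1-\rho z|^{-1})$, and
\[
\|\wt y\|_\infty\le CN\sqrt{T\ell},\qquad\|\wt y\|_1\le CN\ell^{3/2}/\sqrt T .
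\]
Consequently,
\[
\|I_e-I_u\|_1\le T^{-1}\|\wt y\|_1\big(2\|\wt u\|_\infty+\|\wt y\|_\infty\big)\le CN^2\ell^2/T .
\]
For $h=1$ and $b=0$, this is \eqref{Detrend}. Together with \eqref{QuadU} and $\|g\|_\infty\le3D\|g\|_1$, it gives \eqref{Quad}.

\emph{Step 5: weak convergence.} The two filters in \eqref{Xi}, acting on the standardized noises, have sums of absolute coefficients at most $2$. So $T^{-1/2}\sum_{t\le T\tau}\rho^t\xi_t$ is a combination of independent variables with coefficients $O(T^{-1/2})$. It has the covariance of a normalized random walk, and its increments over $n$ steps have fourth moments at most $C(n/T)^2$. By Lindeberg's theorem and the moment criterion for tightness, it converges weakly to $W$. By \eqref{Proj}, we may replace $M$ by $M_\rho$ in $\wh B$ and $\wh V$. After multiplication by $\rho^t$, this projection removes the polynomials of degree at most $r(\rho)$, and $\rho^t\Sigma_t=\sum_{i\le t}\rho^i\xi_i$. Abel summation and the continuous mapping theorem complete the proof.
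\end{proof}

Fix $k>0$. We call a filter \emph{admissible} if $\gamma_0(e)=1$, $Q(e)\le\delta\ell$ and $K_\rho(e)\le k$. In what follows, the symbols $\op$ and $\Op$ are uniform over the random, possibly empty, set of admissible filters. We also put
\[
Z(x)=-\operatorname{sgn}(G(\beta))\sqrt{T(1-a^2)}\ \sum_{j=1}^Dw_j\gamma_j(x).
\]

\begin{lem}
\label{LemAdm}
Consider a sequence of alternatives with $\Theta\in\cC$ and $\rho$ fixed.
\begin{enumerate}
\item[(a)] If $Tq\to c<\infty$, the admissible filters satisfy $|h(\rho)|=1+\op(1)$ and, uniformly in $\tau$,
\[
\frac1{\sqrt T}\sum_{t\le T\tau}\rho^te_t=h(\rho)\big(\wh B(\tau)+c\wh V(\tau)\big)+\op(1).
\]
\item[(b)] If $Tq\to\infty$ and $|G(\beta)|>\delta\ell^4$, the probability that an admissible filter exists tends to $0$.
\item[(c)] If $Tq\to\infty$, $|G(\beta)|\le\delta\ell^4$ and $\liminf J_T>0$, then $1-a\asymp1/m$ and the admissible filters satisfy
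\[
Z(e)=Z(\xi)+\sqrt{J_T}\,(1+\op(1)).
\]
\end{enumerate}
\end{lem}

\begin{proof}
We first bound $N$. By \eqref{White}, with probability tending to $1$,
\begin{equation}
\label{Dual}
\Big|\oint(I_\xi-1)g\Big|\le\delta\ell\,\|g\|_1\qquad\text{whenever }\deg g\le2D .
\end{equation}
For an admissible filter, the same bound holds for $I_e$ when $\deg g\le D$. For such a $g$, we apply \eqref{Dual} to $|h^\circ|^2g$ and use \eqref{Quad}, which gives $|\oint(|h^\circ|^2-1)g|\le C(1+N^2)\delta\ell\|g\|_1$. Taking for $g$ the translates of the Dirichlet kernel of degree $D$, we obtain
\begin{equation}
\label{Flat0}
\big\||h^\circ|^2-1\big\|_\infty\le C(1+N^2)\,\delta\ell^2 .
\end{equation}
In particular, $\|h\|_\infty\le1+o(1)(1+N)$. Let $\|f\|^2=T^{-1}\sum_{n=1}^Tf(n/T)^2$. By \eqref{Lin} and $K_\rho(e)\le k$,
\[
T|b|\,\|\wh V\|\le\sqrt k+\|h\|_\infty\|\wh B\|+o(1)N .
\]
The sequences $\|\wh B\|$ and $1/\|\wh V\|$ are tight. Hence $N\le\Op(1)+\op(1)N$, that is, $N=\Op(1)$. By \eqref{Flat0} and \eqref{Cauchy},
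\begin{equation}
\label{Flat}
b=\Op(1/T),\qquad\big\||h|^2-1\big\|_\infty=\Op(\delta\ell^2).
\end{equation}
We now apply \eqref{Dual} to $(|h^\circ|^2-1)g$ and use \eqref{Quad} again. For $\deg g\le D$, this gives
\begin{equation}
\label{Second}
\oint(I_e-I_\xi)g=\oint(|h|^2-1)g+\Op(\delta^2\ell^3)\,\|g\|_1 .
\end{equation}
Note also that $T(1-a)=Tq\sqrt a$ has the same limit as $Tq$ in $[0,\infty]$.

In case (a), $|1/\beta-\rho|=O(1/T)=o(1/p)$. By \eqref{Cauchy}, $h(1/\beta)=h(\rho)+\Op(p/T)$. Then \eqref{Division} gives $Tb=T(1-a)h(1/\beta)/a=c\,h(\rho)+\op(1)$. The claim follows from \eqref{Lin} and \eqref{Flat}.

Suppose now that $T(1-a)\to\infty$. By \eqref{Ident}, \eqref{Division} and \eqref{Flat},
\[
\oint(|h|^2-1)v=G(\beta)\Big(\frac{a}{1-a}\langle h(\beta),b\rangle-1\Big)=-G(\beta)(1+\op(1)).
\]
Since $\|(1-\beta z)^{-1}\|_1\le C\ell$, we have $\|v-w\|_1\le C\ell|G(\beta)|$ and $\|w\|_1\le C\ell$. As $\delta\ell^3\to0$, \eqref{Flat} yields
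\begin{equation}
\label{Key}
\oint(|h|^2-1)w=-G(\beta)(1+\op(1)).
\end{equation}
The left-hand side is $\Op(\delta\ell^3)$, which proves (b).

In case (c), $G(\beta)\to0$ and $J_T\sim T(1-a^2)G(\beta)^2$. Let $x=p(1-a)$. By \eqref{Gup}, $(T/p)\,xe^{-x/C}$ stays away from $0$. So $x=O(\log(T/p))$ and $(1-a)m=O(1)$. The reverse bound is clear if $a<1/\varrho$. Otherwise, $D\le3p\ell^2$ and \eqref{CondP} give
\[
a^p\le A^2\delta\ell^4\le C\ell^5\sqrt{p/T}\le C(p/T)^{1/12}.
\]
Since $\log(1/a)\le\varrho(1-a)$, we get $1-a\ge1/(Cm)$.

Finally, we take $g=w^\circ$ in \eqref{Second}. We have $\|w\|_\infty\le2T$, so $\|w-w^\circ\|_\infty\le2T^{-9}$ by \eqref{Cauchy}. With \eqref{Key}, this gives
\[
Z(e)-Z(\xi)=\sqrt{J_T}\,(1+\op(1))+\Op\big(\sqrt{T(1-a)}\,\delta^2\ell^4\big).
\]
Because $D(1-a)=O(\ell^2)$, we have $\sqrt{T(1-a)}\,\delta^2\ell^4=\sqrt{D(1-a)}\,\delta\ell^4=O(\delta\ell^5)\to0$. This proves (c).
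\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{ThmTest}]
(i) Let $\xi=\veps/\sigma_\veps$. If $M\xi\neq0$, a suitable multiple of $\Theta$, placed in the first component, is a filter with residual
\begin{equation}
\label{True}
e^0=M\xi\big/\sqrt{\gamma_0(M\xi)} .
\end{equation}
So the rejection probability is at most the probability $\alpha_T$ that $M\xi=0$ or that $e^0$ violates \eqref{Test}. By \eqref{Detrend}, $\max_j|\gamma_j(M\xi)-\gamma_j(\xi)|=\Op(\ell^2/T)$. With \eqref{White}, this gives $\gamma_0(M\xi)=1+\op(1)$ and $Q(e^0)=\op(\delta\ell)$. Lemma \ref{LemApprox}, applied with each sign, shows that $K_s(e^0)$ converges in law to $\int_0^1B_{r(s)}^2$, whose law is continuous.

The $\gamma_j(\xi)$, $j\ge1$, are centered and uncorrelated, with variances at most $1/T$. Thus $\dE|\Gamma_{s,k}(\xi)|\le\sqrt{|k-p|}$. Since $\sum_{n\ge1}\sqrt m\,(m+n)^{-3/2}\le2$ for all $m\ge1$, we get
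\[
\dE R_s(\xi)\le\sum_k\omega_k\sqrt{|k-p|}\le8 .
\]
The sum $\Gamma_{s,k}$ has at most $\sqrt{D|k-p|}$ terms, so detrending changes $R_s$ by $\Op(\delta\ell^2)$. Markov's inequality and a union bound give \eqref{Size}.

(ii) A filter satisfying \eqref{Test} is admissible with $k=k_\rho$. If one exists, Lemma \ref{LemAdm}(a) gives $\|\wh B+c\wh V\|^2\le k_\rho+\op(1)$. The claim follows from the weak convergence of $(\wh B,\wh V)$.

(iii) Passing to subsequences, we may assume that $\rho$ is fixed and that case (b) or (c) of Lemma \ref{LemAdm} holds. Case (b) is immediate. In case (c), $Z(\xi)$ is a centered quadratic form with bounded Hilbert--Schmidt norm, by \eqref{NormW}. So $Z(\xi)=\Op(1)$, and $Z(e)$ tends to infinity in probability, uniformly over the admissible filters. It is therefore enough to prove that $|Z(e)|\le CR_\rho(e)$.

The function $z^{-p}G$ is bounded by $A^2$ on $1/\varrho\le|z|\le\varrho$, so $|G_j|\le A^2\varrho^{-|j-p|}$. We have $v_j=\sum_{i\ge0}\beta^iG_{j+i}$, and $a^i\le C(1+i/m)^{-2}$ because $1-a\asymp1/m$. From
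\[
1+|j-p|/m\le(1+i/m)(1+|j+i-p|),
\]
we deduce that $|v_j|\le C(1+|j-p|/m)^{-2}$. Put $x_j=\rho^jv_j$. Then $x_k-x_{k+1}=\rho^kG_k-(1-a)x_{k+1}$, and hence
\[
\sqrt{1-a^2}\,|x_k-x_{k+1}|\le C\omega_k\qquad(k\in\dZ).
\]
Since $w_j=v_j$ for $j\ge1$ and $x_k\to0$ as $k\to\pm\infty$, Abel summation gives
\[
\sqrt T\sum_{j=1}^Dw_j\gamma_j(e)=\sum_{k\in\dZ}\operatorname{sgn}(k-p)\,(x_k-x_{k+1})\,\Gamma_{\rho,k}(e).
\]
The required inequality follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{ThmEnv}]
It suffices to consider sequences along which $\rho$ is fixed, $Tq\to c\in[0,\infty]$ and $J_T\to J\in[0,\infty]$. We write $\pi$, $\lambda_j$, $\varphi_j$ for the objects of Section \ref{SecProc} of order $r(\rho)$. If $c<\infty$, then \eqref{Cauchy} and $|G(\rho)|=1$ give $1-G(\beta)^2\le Cp(1-a)\to0$. Thus $J_T\ge T/(Cp)$ and $J=\infty$. We must therefore show that $\Pi_T\to\pi(c)$ if $c<\infty$, and that $\Pi_T\to\cN(\sqrt J-z_\alpha)$ if $c=\infty$.

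\emph{Upper bound for $c<\infty$.} In this step we rescale to $\sigma_\veps=1$, and we compare the alternative with the null model having the same $\Theta$ and $\sigma_\veps$. Let $F$ be the following whitening matrix of this null model. Its last $T$ rows apply $\Theta(L)$. Its first $p$ rows apply to $(X_{1-p},\dots,X_0)$ the inverse square root of their covariance matrix, which has norm at most $A$. Then $FX=\zeta+x$, where $\zeta$ is standard Gaussian and $x=F\Theta(L)^{-1}S$ is independent of $\zeta$. An invariant test is a function of $M'FX$, where $M'$ is the projection on the orthogonal complement of $F\cD$. Its power is thus at most the Neyman--Pearson power for $\bigotimes N(0,1)$ against $\bigotimes N(0,1+\mu_{j,T})$, where the $\mu_{j,T}$ are the decreasing eigenvalues of the covariance of $M'x$, completed by zeros.

The last $T$ coordinates of $x$ are $S_1,\dots,S_T$. The coefficients of $1/\Theta$ decay geometrically, so the first $p$ coordinates have total second moment $O(q^2p^2)=o(1)$. For the same reason, and because $\Theta(L)$ is a bijection of $\cD$, the space $F\cD$ has a basis whose last $T$ coordinates are $(t/T)^k$ or $(-1)^t$ and whose first $p$ coordinates have squared norm $O(p)=o(T)$. It follows that $\dE|M'x-(0,MS)|^2\to0$.

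Realize $S_t$ as $q\sqrt T\rho^tW(t/T)$. Map $y\in\dR^T$ isometrically to the step function equal to $\sqrt T\rho^ty_t$ on $((t-1)/T,t/T]$. The image of $S$ converges to $cW$ in mean square in $L^2[0,1]$. The images of the normalized basis of $\cD$ either converge to the monomials of degree at most $r(\rho)$ or converge weakly to $0$. So the image of $MS$ converges to $cW_{r(\rho)}$ in mean square. The covariance operators then converge in Hilbert--Schmidt norm, and the Hoffman--Wielandt inequality gives $\sum_j(\mu_{j,T}-c^2\lambda_j)^2\to0$. Hence the product measures converge in total variation, and $\limsup\Pi_T\le\pi(c)$.

\emph{Upper bound for $c=\infty$.} We may assume that $J<\infty$. Then $G(\beta)\to0$, and \eqref{NormW} and \eqref{Hstar} give
\[
\|h^*-1\|_\infty\le\frac{4|G(\beta)|}{1-G(\beta)^2}\longrightarrow0 .
\]
The $x_j$ of \eqref{Diag} lie between the extreme values of $|h^*|^2/\sigma^2$, the ratio of the spectral densities of $Y$ and $Y'$. So $\max_j|x_j-1|\to0$, and along subsequences $\frac12\sum_j(x_j-1)^2\to J'\le J$. By Lyapunov's theorem, $\log(\mathrm dP/\mathrm dP')$ is asymptotically $N(-J'/2,J')$ under $P'$ and $N(J'/2,J')$ under $P$. Honest tests have level $\alpha$ under $P'$, so the Neyman--Pearson lemma gives $\limsup\Pi_T\le\cN(\sqrt J-z_\alpha)$.

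\emph{Lower bounds.} If $c=0$ or $J=0$, the constant test $\alpha$ suffices. Otherwise, fix $0<\alpha'<\alpha$, and choose $k$ so that $\dP(\int_0^1B_{r(\rho)}^2>k)<\alpha-\alpha'$. Given a statistic $U$ and a number $u$, consider the invariant test that rejects unless some admissible filter satisfies $U(e)\le u$. As in the proof of Theorem \ref{ThmTest}(i), this test is honest for large $T$ provided that
\begin{equation}
\label{Level}
\limsup_{T\to\infty}\dP\big(U(e^0)>u\big)\le\alpha',
\end{equation}
where $e^0$ is given by \eqref{True} with Gaussian noise.

If $0<c<\infty$, let $\mu_j=c^2\lambda_j$ and let $(\zeta_j)$ be independent standard normal variables. Let $u$ be the upper $\alpha'$-quantile of $\sum_{j\ge1}\mu_j\zeta_j^2/(1+\mu_j)$. For a fixed $n$, take
\[
U(e)=\sum_{j=1}^n\frac{\mu_j}{1+\mu_j}\,\Big|\frac1{\sqrt T}\sum_{t=1}^T\rho^t\varphi_j(t/T)\,e_t\Big|^2 .
\]
By Abel summation, Lemma \ref{LemApprox} and \eqref{KL}, $U(e^0)$ converges in law to $\sum_{j\le n}\mu_j\zeta_j^2/(1+\mu_j)$. So \eqref{Level} holds. Under the alternative, Lemma \ref{LemAdm}(a) shows that $U(e)$ differs by $\op(1)$ from a variable that does not depend on the admissible filter. By \eqref{KL}, this variable converges in law to $\sum_{j\le n}\mu_j\zeta_j^2$. Therefore $\liminf\Pi_T\ge\dP(\sum_{j\le n}\mu_j\zeta_j^2>u)$. Letting $n\to\infty$ and then $\alpha'\to\alpha$, we obtain $\liminf\Pi_T\ge\pi(c)$.

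If $c=\infty$ and $J>0$, we may assume that case (b) or (c) of Lemma \ref{LemAdm} holds. In case (b), the test with $U=u=0$ is consistent. In case (c), take $U=Z$ and $u=z_{\alpha'}$. For a standard Gaussian white noise $\xi$, the quadratic form $Z(\xi)$ is centered, with variance
\[
(1-a^2)\sum_{j=1}^Dw_j^2\,(1-j/T)\longrightarrow1
\]
by \eqref{NormW}. Its matrix has operator norm at most $\sqrt{(1-a^2)/T}\,\|w^\circ\|_\infty\le C/\sqrt{T(1-a)}$, which tends to $0$. After diagonalization, Lyapunov's theorem shows that $Z(\xi)$ is asymptotically $N(0,1)$. By \eqref{Detrend} and $1-a\asymp1/m$,
\[
Z(M\xi)-Z(\xi)=\Op\big(\ell^2\sqrt{m/T}\,\big)=\op(1),
\]
so \eqref{Level} holds. Lemma \ref{LemAdm}(c) now gives $\liminf\Pi_T\ge\cN(\sqrt J-z_{\alpha'})$, and we let $\alpha'\to\alpha$.

The last assertion of the theorem follows because $\pi(c)<1$ for finite $c$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{CorWindow}]
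(a) Here $q^*\to0$ and $p\to\infty$. If $q\to0$, then $\log(1/a)\sim q$ and $G(\beta)^2=a^{2p}(1+O(q))=e^{-x}$ with $x\sim2pq$. Hence
\[
J_T\sim\frac Tp\,\frac{x}{e^x-1}.
\]
This tends to infinity if $q\le(1-\epsilon)q^*$, and to $0$ if $q\ge(1+\epsilon)q^*$. If $q$ stays away from $0$, then \eqref{Gup} and $p/\log T\to\infty$ give $J_T\to0$. We conclude by Theorem \ref{ThmEnv}.

(b) Here $J_T\asymp Ta^{2p}$. If this tends to infinity, then $p=O(\log T)$ and Theorem \ref{ThmEnv} applies. Otherwise, Proposition \ref{PropFinite} applies along a subsequence.

(c) The bound $J_T\le T/(p-\deg\Theta)$ shows that $J_T$ is bounded uniformly in $q$ and $\rho$, and Proposition \ref{PropFinite} applies.
\end{proof}

\end{document}
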